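# Best rates of bias-corrected asymmetric kernel density estimators over regular parameterizations of the kernel family

Claude

*Autonomous unpublished manuscript*

**Abstract**

For nonnegative data of size $n$, higher-order bias corrections of many asymmetric kernel density estimators (KDEs) stop improving the mean integrated squared error (MISE), at a rate that depends on how the kernel is parameterized. We determine the best rate over all regular parameterizations of a given two-parameter family. Regularity means, roughly, that the kernel has the spread of the gamma kernel and a well-behaved limit near the boundary. The corrections allowed are smooth functions, independent of the location, of a fixed number of KDEs whose nonrandom smoothing parameters have fixed ratios. In this class, the best rate valid for all smooth, rapidly decreasing densities is $n^{-18/19}$ for the log-normal family and for the modified Bessel family of order $-3/2$. It is $n^{-14/15}$ for every other Amoroso or modified Bessel family, except the gamma, inverse Gaussian, and reciprocal inverse Gaussian families, which can be corrected to any order. The attaining kernels improve the known rates $n^{-10/11}$ (Amoroso) and $n^{-6/7}$ (modified Bessel).

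Keywords: nonparametric density estimation; asymmetric kernel; higher-order bias correction; lower bound; polynomial moments

MSC: 62G07; 62G20; 62E10

## 1. Introduction

Let $\{X_1,\dots,X_n\}$ be a random sample from an unknown density $f$ on $[0,\infty)$. The asymmetric kernel density estimator (KDE),
$$\widehat f_\beta(x)=\frac1n\sum_{i=1}^nK(X_i;x,\beta),$$
avoids the boundary bias of the classical KDE by using a density $K(\cdot;x,\beta)$ on $[0,\infty)$ that concentrates at $x$ as the smoothing parameter $\beta$ tends to zero. Two choices go into such a kernel. The first is a two-parameter *family*. Examples are the gamma (Chen (2000)), log-normal (LN; Jin and Kawczak (2003), Igarashi (2016)), inverse Gaussian and reciprocal inverse Gaussian (IG and RIG; Scaillet (2004)), modified Bessel (MB; Igarashi and Kakizawa (2014)), and Amoroso families (Hirukawa and Sakudo (2015), Igarashi and Kakizawa (2018)). The second is a *parameterization*, which assigns a member of the family to each $(x,\beta)$.

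Extending ideas of Schucany and Sommers (1977), Terrell and Scott (1980), and Jones and Foster (1993), Igarashi and Kakizawa (2019; hereafter IK) combined $p$ asymmetric KDEs into additive, TS-type, and JF-type estimators. These have a mean integrated squared error (MISE) of order $n^{-4p/(4p+1)}$ when the moments of the kernel are suitable polynomials in $(x,\beta)$. IK also found an obstruction. If the $p^*$th moment is the first that is not a polynomial, a bias of order $\beta^{p^*}$ survives near the origin, and the rate stops at $n^{-(4p^*+2)/(4p^*+3)}$ unless $f^{(p^*)}(0)=0$. Apart from the gamma, IG, and RIG cases, their MB kernels stop at $n^{-6/7}$ and their Amoroso kernels at $n^{-10/11}$. Their LN kernels, which all come from one family, stop at $n^{-6/7}$, $n^{-10/11}$, or $n^{-18/19}$. Thus the parameterization is responsible for part of the obstruction.

The aim of this paper is to find the part for which the family is responsible. We attach to each family in a wide class an index $q\in\{3,4,\dots,\infty\}$. When $q$ is finite, we show that the best rate valid for all smooth, rapidly decreasing densities is $n^{-(4q+2)/(4q+3)}$. Here "best" is over all regular parameterizations (Assumptions B1–B4), and over all smooth rules, independent of $x$, that combine finitely many KDEs with fixed ratios of the smoothing parameters (Assumption B5). We then compute the index of every LN, Amoroso, and MB family, with the outcome in Table 1.

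Table 1: Convergence rates of the MISE after bias correction.

| Family | Index $q$ | Best rate in IK | Best rate under B1–B5 |
|---|---|---|---|
| gamma, IG, RIG | $\infty$ | $n^{-4p/(4p+1)}$, any $p$ | any order $p$ is attainable |
| LN | 4 | $n^{-18/19}$ | $n^{-18/19}$ |
| $\mathrm{MB}_{-3/2}$ | 4 | $n^{-6/7}$ | $n^{-18/19}$ |
| $\mathrm{MB}_\nu$, $\nu\ne\pm1/2,-3/2$ | 3 | $n^{-6/7}$ | $n^{-14/15}$ |
| Amoroso $\mathrm A_\gamma$, $\gamma\neq1$ | 3 | $n^{-10/11}$ | $n^{-14/15}$ |

The link between a non-polynomial moment and the rate is due to IK (Section 3.3), and the attaining LN kernel is that of Igarashi (2016). The earlier lower bounds that we know of in this area, including those of Ouimet (2026) for the uncorrected gamma KDE, concern a given kernel. What is added here is the optimization over parameterizations, the improved Amoroso and MB kernels, and the classification. The polynomial form of the gamma and IG moments is classical; see Henriksson et al. (2023) for an algebraic study.

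Section 2 introduces the families, the index, and the assumptions. Section 3 states the lower bound, its attainment, and the classification. Explicit kernels appear in Section 4, and Section 5 comments on the scope of the results. All proofs are in the Appendix.

**Notation** Throughout, $\beta=\beta_n$ is nonrandom, with $\beta\to0$ and $n\beta\to\infty$. The letter $C$ denotes a positive constant that may change from line to line. We write $V(x;f)=f(x)/(2\sqrt{\pi x})$ and, for $0<x_0\le\infty$,
$$MISE_f[\widetilde f;x_0]=\int_0^{x_0}E_f[\{\widetilde f(x)-f(x)\}^2]dx,$$
omitting $x_0$ when it is infinite. The symbol $K_\nu$ stands for the modified Bessel function of the third kind.

## 2. Preliminaries

### 2.1. Kernel families and their index

Let $\nu\in\mathbb R$, and let $h$ be an infinitely differentiable convex function on $\mathbb R$ with $h(0)=h'(0)=0$ and $h''(0)=1$. Put
$$I_j(u)=\int_{-\infty}^\infty\exp\{(\nu+j)y-h(y)/u\}dy,\quad u>0 .$$
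This integral is finite exactly when $h'(-\infty)<u(\nu+j)<h'(\infty)$. Such $u$ form an open interval with left endpoint $0$, on which $I_j$ is real analytic, being a Laplace transform in $1/u$.

When $I_0(u)<\infty$, let $Y_u$ have the density $\exp\{\nu y-h(y)/u\}/I_0(u)$. The family $\mathcal F=\mathcal F(h,\nu)$ consists of the densities of $\theta e^{Y_u}$, with scale $\theta>0$ and shape $u$. We write
$$W_u=\frac{e^{Y_u}}{E[e^{Y_u}]},\qquad U_j(u)=E[W_u^j]=\frac{I_j(u)I_0^{j-1}(u)}{I_1^j(u)} .$$
By Laplace's method, each $U_j$ has a complete asymptotic expansion in integer powers of $u$ as $u\to0$, beginning with
$$U_j(u)=1+\binom j2u+O(u^2).\tag{1}$$

The families in Table 1 are of this form.

- LN: $h(y)=y^2/2$, $\nu=0$, and $U_j=e^{j(j-1)u/2}$.
- $\mathrm A_\gamma$ ($\gamma\ne0$): $h(y)=(e^{\gamma y}-1-\gamma y)/\gamma^2$ and $\nu=0$. Its members are the multiples of the $(1/\gamma)$th power of a gamma variable with shape $\alpha=1/(\gamma^2u)$, and
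$$U_j=\frac{\Gamma(\alpha+j/\gamma)\Gamma^{j-1}(\alpha)}{\Gamma^j(\alpha+1/\gamma)}.\tag{2}$$
- $\mathrm{MB}_\nu$: $h(y)=\cosh y-1$, and
$$U_j=\frac{K_{\nu+j}(1/u)K_\nu^{j-1}(1/u)}{K_{\nu+1}^j(1/u)}.\tag{3}$$

The gamma, IG, and RIG families are $\mathrm A_1$, $\mathrm{MB}_{-1/2}$, and $\mathrm{MB}_{1/2}$, respectively.

For an integer $J\ge2$, consider the following property of $\mathcal F$.

**P[$J$].** There are real polynomials $P_2(t)=1+t+dt^2,P_3,\dots,P_J$, with $\deg P_j\le j$, and a function $t(u)$ tending to $0$ as $u\to0$, such that $U_j(u)=P_j(t(u))$ for $j=2,\dots,J$ and all small $u>0$.

The *index* $q=q(\mathcal F)$ is the smallest $J$ for which P[$J$] fails, with $q=\infty$ if there is none. Since P[2] holds with any $d$, we have $q\ge3$. By (1), P[$J$] implies $t(u)\sim u$ and $P_j(t)=1+\binom j2t+O(t^2)$. In particular, no $P_j$ is constant.

### 2.2. Assumptions

Let $q<\infty$. A parameterization is a measurable map $(x,\beta)\mapsto(\theta(x,\beta),u(x,\beta))$, and $K(\cdot;x,\beta)$ denotes the corresponding member of $\mathcal F$. We call it *regular* if the following conditions hold.

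**B1.** For all $x>0$ and all small $\beta$,
$$\sup_sK(s;x,\beta)\le C\{\beta(x+\beta)\}^{-1/2},\qquad\int_0^\infty|s-x|^qK(s;x,\beta)ds\le C\{\beta(x+\beta)\}^{q/2}.$$

**B2.** For fixed $x,a,a'>0$, as $\beta\to0$,
$$\beta^{1/2}\int_0^\infty K(s;x,\beta/a)K(s;x,\beta/a')ds\to\Big(\frac{2aa'}{a+a'}\Big)^{1/2}\frac1{2\sqrt{\pi x}}.$$

**B3.** For each $\kappa>0$, the pair $(\theta(\kappa\beta,\beta)/\beta,\,u(\kappa\beta,\beta))$ converges, as $\beta\to0$, to the parameter $(\theta^*(\kappa),u^*(\kappa))$ of some $k_\kappa\in\mathcal F$.

**B4.** As $\kappa\to\infty$, we have $u^*(\kappa)\to0$, and both $\int(s-\kappa)k_\kappa(s)ds$ and $\int(s-\kappa)^2k_\kappa(s)ds-\kappa$ have finite limits.

The parameterization is *equivariant* if $K(s;x,\beta)=\beta^{-1}k_{x/\beta}(s/\beta)$, in which case B3 is automatic.

These conditions follow the framework of IK. For $q\le4$, B1 is implied by their A1 and the fourth-moment bound in their A4[1], while B2 is implied by their A2. The kernels of their Examples 1 and 3–5 are equivariant, and the two limits in B4 are a weak form of the moment expansions that these kernels satisfy. We do not require the parameterization to be continuous.

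The bias-corrected estimators are
$$\widetilde f(x)=\Phi_n\big(\widehat f_{\beta/a_1}(x),\dots,\widehat f_{\beta/a_p}(x)\big),\tag{4}$$
subject to the next assumption.

**B5.** The integer $p\geq1$ and the distinct positive numbers $a_1,\dots,a_p$ are fixed. The measurable functions $\Phi_n$ do not depend on $x$, and are $q+1$ times continuously differentiable on $(0,\infty)^p$. There they converge locally uniformly, together with these derivatives, to a function $\Phi$ such that $\Phi(y,\dots,y)=y$.

For instance, the additive estimator of IK is
$$\widehat f_{\beta,ADD}(x)=\sum_{k=1}^pc_k(\boldsymbol a)\widehat f_{\beta/a_k}(x),\qquad\sum_{k=1}^pc_k(\boldsymbol a)=1,\quad\sum_{k=1}^p\frac{c_k(\boldsymbol a)}{a_k^\ell}=0\ \ (1\le\ell<p).\tag{5}$$
Their TS-type and JF-type estimators also satisfy B5, for any regularization constant $\epsilon\to0$. For the JF-type, the ratio $1$ is appended to $\boldsymbol a$ if it is absent.

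## 3. Best convergence rate for a given family

### 3.1. Lower bound

**Theorem 1** *Let $\mathcal F$ have index $q<\infty$. Suppose that Assumptions B1–B5 hold, and let $0<x_0\le\infty$.*

(i) *Let $f_0,\dots,f_q$ be bounded continuous densities on $[0,\infty)$ such that $f_0(0)>0$ and, for $i=1,\dots,q$, $\{f_i(x)-f_0(x)\}/x^i$ has a finite nonzero limit as $x\to0$. Then*
$$\liminf_{n\to\infty}n^{(4q+2)/(4q+3)}\max_{0\le i\le q}MISE_{f_i}[\widetilde f;x_0]>0 .$$

(ii) *Suppose, in addition, that the parameterization is equivariant. Let $f$ be a bounded continuous density that is $q$ times differentiable at $0$, with $f^{(i)}(0)\ne0$ for $i=0,\dots,q$. Then*
$$\liminf_{n\to\infty}n^{(4q+2)/(4q+3)}MISE_f[\widetilde f;x_0]>0 .$$

**Remark 1** Part (ii) applies to every exponential density. Since $x_0$ is arbitrary, both parts also hold for a weighted MISE whose weight is bounded away from zero near the origin. This covers the criterion that IK use for their TS-type and JF-type estimators.

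### 3.2. A parameterization attaining the bound

Given constants $c>0$ and $d$, let $K(\cdot;x,\beta)$ be the member of $\mathcal F$ with mean $\beta\rho$ and variance $\beta^2(\rho+d)$, where $\rho=x/\beta+c$. More precisely, it is the density of
$$\beta\rho W_{u(\rho)},\quad\text{where $u(\rho)$ is the smallest solution of}\quad U_2(u)=1+\frac1\rho+\frac d{\rho^2}.\tag{6}$$
This is well defined when $c$ is large. We write
$$\Sigma_{kl}=\Big(\frac{2a_ka_l}{a_k+a_l}\Big)^{1/2},\qquad\lambda_{p,\boldsymbol a}=\sum_{k,l=1}^pc_k(\boldsymbol a)c_l(\boldsymbol a)\Sigma_{kl}.$$

**Theorem 2** *Let $p\ge2$, and let $f$ be $2p$ times continuously differentiable, with $\sup_{x\ge0}(1+x)^{p+1}|f^{(i)}(x)|<\infty$ for $i=0,\dots,2p$. Use the kernel (6), where $c$ is a sufficiently large constant (how large depends only on $\mathcal F$, $p$, and $d$).*

(i) *Let $q<\infty$ and $p\ge q+1$, and take $d$ from* P[$q-1$]. *Then the parameterization is regular and equivariant. Its $q$th moment satisfies*
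$$\int_0^\infty s^qk_\kappa(s)ds=(\text{a polynomial in }\kappa)+R_q(\kappa),\qquad|R_q(\kappa)|\le\frac C{1+\kappa},$$
*and*
$$MISE_f[\widehat f_{\beta,ADD}]=\beta^{2q+1}D\Big\{\frac{f^{(q)}(0)}{q!}\Big\}^2+\frac{\lambda_{p,\boldsymbol a}}{n\beta^{1/2}}\int_0^\infty V(x;f)dx+o(\beta^{2q+1}+n^{-1}\beta^{-1/2}),$$
*where*
$$D=\int_0^\infty\Big\{\sum_{k=1}^p\frac{c_k(\boldsymbol a)}{a_k^q}R_q(a_k\kappa)\Big\}^2d\kappa\in(0,\infty).$$
*In particular, $\beta\propto n^{-2/(4q+3)}$ gives a MISE of order $n^{-(4q+2)/(4q+3)}$.*

(ii) *Let $q=\infty$, and take $d$ from* P[$p$]. *Then $\beta\propto n^{-2/(4p+1)}$ gives $MISE_f[\widehat f_{\beta,ADD}]=O(n^{-4p/(4p+1)})$.*

As IK observe in their Remark 3, taking the positive part of (5) restores nonnegativity without increasing the MISE.

### 3.3. The index of the LN, Amoroso, and MB families

By Theorems 1 and 2, it remains to compute the index.

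**Theorem 3**

(i) *The LN family has index $4$.*

(ii) *The family $\mathrm A_\gamma$ has index $\infty$ if $\gamma=1$, and index $3$ otherwise.*

(iii) *The family $\mathrm{MB}_\nu$ has index $\infty$ if $\nu=\pm1/2$, index $4$ if $\nu=-3/2$, and index $3$ otherwise.*

Let $\mathcal D$ be the set of infinitely differentiable densities on $[0,\infty)$ that decrease, with all their derivatives, faster than any power of $x$.

**Corollary 4** *Let $e=18/19$ for the LN and $\mathrm{MB}_{-3/2}$ families. Let $e=14/15$ for $\mathrm A_\gamma$ with $\gamma\ne1$, and for $\mathrm{MB}_\nu$ with $\nu\ne\pm1/2,-3/2$. In each of these families, some estimator satisfying Assumptions B1–B5 has MISE $O(n^{-e})$ for every $f\in\mathcal D$, and no such estimator has MISE $o(n^{-e})$ for every $f\in\mathcal D$.*

**Remark 2** The two families of index $4$ share a symmetry. If $h$ is even and $\nu=-3/2$, then $I_0=I_3$ and $I_1=I_2$. Hence $U_3=U_2^3$, and P[3] holds with $t=U_2-1$. The LN family is of this kind, because a change of $\nu$ only relabels its scale.

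## 4. Examples

We use the notation of IK for the densities:
$$K^{(MB)}_{\nu,\theta_1,\theta_2}(s)\propto s^{\nu-1}\exp\Big\{-\frac{\theta_1}2\Big(\frac s{\theta_2}+\frac{\theta_2}s\Big)\Big\},\qquad K^{(A)}_{\theta_1,\theta_2,\gamma}(s)\propto s^{\theta_1\gamma-1}e^{-(s/\theta_2)^\gamma}.$$
In each example $d=0$ and $\rho=\kappa+c$, so that $k_\kappa$ has the moments $m_1=\rho$ and $m_2=\rho(\rho+1)$.

**Example 1** For the LN family, $u(\rho)=\log(1+1/\rho)$, and
$$m_3=(\rho+1)^3,\qquad m_4=\frac{(\rho+1)^6}{\rho^2},\qquad R_4=\frac6\rho+\frac1{\rho^2}.$$
With $c=1$, this is the $\mathrm{LN}_{-1/2}$ kernel of Igarashi (2016). Corollary 4 shows that the rate $n^{-18/19}$, which IK's results give for this kernel, cannot be improved under B1–B5.

**Example 2** For $\mathrm{MB}_{-3/2}$, we have $u(\rho)=1/\rho$. With $c=1$, the kernel (6) is
$$K^{(MB)}_{-3/2,\;x/\beta+1,\;x+2\beta},$$
and
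$$m_3=(\rho+1)^3,\qquad m_4=\frac{(\rho+1)^3(\rho^2+3\rho+3)}\rho,\qquad R_4=\frac3\rho.$$
The kernel in Example 4 of IK has the scale $x+\beta$. Replacing it by $x+2\beta$ changes the attainable rate from $n^{-6/7}$ to $n^{-18/19}$.

In Examples 1 and 2, Theorem 2 holds for every $c>0$. Indeed, the moment identities hold for all $\rho>0$, and the bounds of Lemma A.1(i) hold on every bounded interval of $u$.

**Example 3** For the inverse gamma family $\mathrm A_{-1}$, the kernel (6) is $K^{(A)}_{\rho+2,\;\beta\rho(\rho+1),\;-1}$, with
$$m_3=\frac{\rho^2(\rho+1)^2}{\rho-1},\qquad R_3=\frac4{\rho-1}.$$
For large $c$ it attains $n^{-14/15}$. The kernel of IK, which has the same mean but the shape $\rho+1$, stops at $n^{-10/11}$.

## 5. Concluding remarks

### 5.1. The constant

Theorem 1 restricts the rate of each regular parameterization, but its constant is not uniform over them. In Theorem 2(i), $R_q$ depends on $c$ only through $\rho=\kappa+c$, and it is $O(1/\rho)$. Hence $D=O(1/c)$, and the optimized leading constant can be made arbitrarily small. The remainder terms depend on $c$, so this gives no guidance on choosing $c$ for a given sample size. We have not studied finite sample performance.

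### 5.2. Scope of the lower bound

Theorem 1 is a statement about the estimators (4), not a minimax bound over all estimators. It does not cover weights that depend on $x$, as in the boundary corrections of Jones (1993). Nor does it cover ratios, or a shift $c$, that vary with $n$, or kernels whose variance is not of order $\beta(x+\beta)$.

### 5.3. Other families

Theorems 1 and 2 apply to every $\mathcal F(h,\nu)$, whereas Theorem 3 treats only the LN, Amoroso, and MB families. We do not know whether the gamma, IG, and RIG families are the only $\mathcal F(h,\nu)$ of infinite index.

## Appendix A.1. Preliminary results

**Lemma A.1** *Fix $L\in\mathbb N$.*

(i) *There is $u_0>0$ such that, for $0<u\le u_0$, the variable $T_u=(W_u-1)/\sqrt u$ has a density bounded by $C$, and $E[|T_u|^L]\le C$. As $u\to0$, this density converges in $L^2$ to the standard normal density $\phi$.*

(ii) *Let $\rho\to\infty$ and $u\to0$ be linked by $U_2(u)=1+1/\rho+d/\rho^2$. Then each $U_j(u)$ has a complete asymptotic expansion in integer powers of $1/\rho$.*

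**Proof** (i) The density $g_u(z)$ of $Z=Y_u/\sqrt u$ is proportional to $\exp\{\nu\sqrt uz-h(\sqrt uz)/u\}$. For small $u$, we have $h(\pm\sqrt u)\ge u/3$, so convexity gives $h(\sqrt uz)/u\ge|z|/3$ for $|z|\ge1$. Hence $g_u(z)\le Ce^{-|z|/4}$, and $g_u\to\phi$ locally uniformly.

Since $E[e^{Y_u}]=1+O(u)$, we have $|T_u|\le C(1+|Z|)e^{\sqrt u|Z|}$, which gives the moment bound. The density of $T_u$ at $v>-1/\sqrt u$ is
$$E[e^{Y_u}]\,e^{-\sqrt uz}g_u(z),\qquad z=u^{-1/2}\log\{(1+\sqrt uv)E[e^{Y_u}]\}.$$
It is uniformly bounded and tends to $\phi(v)$. Scheffé's lemma gives convergence in $L^1$, and hence in $L^2$.

(ii) By (1), the expansion of $U_2(u)-1$ can be inverted to any order. Thus $U_j(u)$ has a complete expansion in powers of $U_2(u)-1=1/\rho+d/\rho^2$. □

The next lemma is a standard piece of harmonic analysis.

**Lemma A.2** *Let $R$ be bounded and measurable on $(0,\infty)$, with $R(\kappa)\to0$ as $\kappa\to\infty$. Let $a_1,\dots,a_p$ be distinct positive numbers, and let $b_1,\dots,b_p$ be not all zero. If $\sum_kb_kR(a_k\kappa)=0$ a.e., then $R=0$ a.e.*

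**Proof** Regard $r(y)=R(e^y)$ as a tempered distribution. Its Fourier transform is annihilated by the nonzero entire function $\xi\mapsto\sum_kb_ka_k^{i\xi}$, and so is supported on a discrete set.

Let $\xi_0$ be a point of this set. Choose a Schwartz function $\varphi$ whose Fourier transform equals $1$ near $\xi_0$ and has a compact support containing no other point of the set. The Fourier transform of $r*\varphi$ is supported in $\{\xi_0\}$, so $r*\varphi$ is $e^{i\xi_0y}$ times a polynomial. By dominated convergence, $(r*\varphi)(y)\to0$ as $y\to\infty$, so this polynomial vanishes. Thus the Fourier transform of $r$ vanishes near every such $\xi_0$, and $r=0$. □

**Lemma A.3** *Suppose that $q<\infty$ and that Assumptions B1, B3, and B4 hold. Put $m_i(\kappa)=\int s^ik_\kappa(s)ds$.*

(i) *For $i\le q$, $m_i(\kappa)\le C(1+\kappa)^i$. Also, for each $\kappa>0$,*
$$\int_0^\infty(1+s^q)\,|\beta K(\beta s;\kappa\beta,\beta)-k_\kappa(s)|ds\to0 .$$

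(ii) *There is $j\in\{1,\dots,q\}$ with the following properties. For $i<j$, $m_i$ is a.e. equal to a polynomial of degree at most $i$. The moment $m_j$ is a.e. equal to a polynomial plus $R$, where $R$ is bounded, tends to $0$ at infinity, and is not a.e. zero.*

**Proof** (i) By B3, the rescaled densities converge pointwise. The moment bound then follows from B1 and Fatou's lemma. In particular, $u^*(\kappa)$ lies in the open interval on which $I_0$ and $I_q$ are finite and continuous. Hence the $q$th moments converge, and Scheffé's lemma applies.

(ii) All identities in $\kappa$ below hold a.e. By (i), if $m_i$ is a polynomial, its degree is at most $i$. By B4, if $m_1$ is a polynomial, then $m_1=\kappa+c=:\rho$ for some real $c$. If $m_2$ is also a polynomial, then B4 gives $m_2=\rho^2+\rho+d$ for some $d$. In this case,
$$U_2(u^*(\kappa))=1+\frac1\rho+\frac d{\rho^2},\qquad m_i(\kappa)=\rho^iU_i(u^*(\kappa)).\tag{A.1}$$

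Suppose that $m_1,\dots,m_q$ are all polynomials. Then $U_i(u^*(\kappa))=P_i(1/\rho)$ for $2\le i\le q$, where $\deg P_i\le i$ and $P_2(t)=1+t+dt^2$. Let $t(u)$ be the root of $P_2(t)=U_2(u)$ near zero, which is analytic on some interval $(0,u_0)$. For large $\kappa$, we have $u^*(\kappa)\in(0,u_0)$ and $t(u^*(\kappa))=1/\rho$. Thus the analytic functions $U_i(u)$ and $P_i(t(u))$ agree at uncountably many points of $(0,u_0)$, and therefore throughout it. This is P[$q$], contrary to the definition of $q$.

Let $j\le q$ be the first index for which $m_j$ is not a polynomial. Then $m_j$ is a polynomial plus $o(1)$ as $\kappa\to\infty$. For $j=1,2$, this follows from B4. For $j\ge3$, it follows from (A.1) and Lemma A.1(ii). By (i), the remainder is bounded on bounded sets. □

**Lemma A.4** *Suppose that Assumptions B1 and B2 hold, and that $f$ is bounded and continuous. For fixed $x>0$,*
$$n\beta^{1/2}Cov[\widehat f_{\beta/a_k}(x),\widehat f_{\beta/a_l}(x)]\to\Sigma_{kl}V(x;f).\tag{A.2}$$
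*If, in addition, Assumption B5 holds and $f(0)>0$, then $\liminf n\beta^{1/2}MISE_f[\widetilde f;x_0]>0$.*

**Proof** Write $K^{[k]}=K(\cdot;x,\beta/a_k)$. By B1, these densities concentrate at $x$, and
$$\Big|\int K^{[k]}K^{[l]}\{f-f(x)\}\Big|\le C\beta^{-1/2}\int K^{[l]}|f-f(x)|=o(\beta^{-1/2}).$$
The means $\int K^{[k]}f$ are bounded, so B2 gives (A.2).

Let $\widehat{\boldsymbol F}(x)$ be the vector of the $p$ KDEs in (4), and let $\boldsymbol F_f(x)$ be its mean, which tends to $f(x)\boldsymbol1$. The independent summands of $(n\beta^{1/2})^{1/2}\{\widehat{\boldsymbol F}(x)-\boldsymbol F_f(x)\}$ are bounded by $C(n\beta^{1/2})^{-1/2}\to0$. If $f(x)>0$, Lindeberg's theorem and the delta method yield
$$Z_n=(n\beta^{1/2})^{1/2}\{\widetilde f(x)-\Phi_n(\boldsymbol F_f(x))\}\xrightarrow{d}N(0,\sigma^2(x)),\qquad\sigma^2(x)=V(x;f)\,\boldsymbol w_x'\Sigma\boldsymbol w_x,$$
where $\boldsymbol w_x=\nabla\Phi(f(x)\boldsymbol1)$. The entries of $\boldsymbol w_x$ sum to one, because $\Phi(y\boldsymbol 1)=y$. The matrix $\Sigma$ is positive definite, because
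$$\Sigma_{kl}=\sqrt{2/\pi}\int_0^\infty e^{-t/a_k}e^{-t/a_l}t^{-1/2}dt .$$
Hence $\sigma^2(x)>0$.

For any constants $z_n$, we have $\liminf E[(Z_n-z_n)^2]\ge\sigma^2(x)$. To see this, pass to a subsequence along which $z_n$ converges in $[-\infty,\infty]$, and use Fatou's lemma. Since $f>0$ near the origin, a second application of Fatou's lemma, now in $x$, completes the proof. □

## Appendix A.2. Lower bound

**Proof of Theorem 1** Let $f$ be any of the densities in the theorem; in part (i), they all have the same value at $0$. Put
$$b_f(x)=\Phi_n(\boldsymbol F_f(x))-f(x),\qquad\boldsymbol w=\nabla\Phi(f(0)\boldsymbol1).$$
With $j$ and $R$ from Lemma A.3(ii), define
$$H(\kappa)=\sum_{k=1}^pw_ka_k^{-j}m_j(a_k\kappa).$$

*Step 1: $H$ is not a polynomial.* If $H$ were a.e. a polynomial, then $\sum_kw_ka_k^{-j}R(a_k\kappa)$ would be a.e. a polynomial tending to zero, and hence zero. As $\sum_kw_k=1$, Lemma A.2 would give $R=0$ a.e., which is false. So there is $M<\infty$ such that
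$$\inf_{\deg\pi\le j}\int_0^M\{H(\kappa)-\pi(\kappa)\}^2d\kappa>0,\tag{A.3}$$
where the infimum is over polynomials $\pi$.

*Step 2: reduction to $b_f$.* By B1, uniformly in $0<x\le M\beta$,
$$\boldsymbol F_f(x)\to f(0)\boldsymbol1,\qquad E[\|\widehat{\boldsymbol F}(x)-\boldsymbol F_f(x)\|^2]\le C(n\beta)^{-1}\to0 .$$
The functions $\Phi_n$ are uniformly Lipschitz near $f(0)\boldsymbol1$. By Chebyshev's inequality, for all large $n$ and each such $x$, we have $|\widetilde f(x)-f(x)-b_f(x)|\le C(n\beta)^{-1/2}$ with probability at least $1/2$. Therefore
$$MISE_f[\widetilde f;x_0]\ge\frac\beta4\int_0^Mb_f^2(\kappa\beta)d\kappa-\frac Cn.\tag{A.4}$$

*Step 3: the boundary term in part (i).* Let $g=f_j-f_0$. Then $|g(s)|\le Cs^j$, and $g(s)/s^j\to\Delta\ne0$ as $s\to0$. Since $\kappa\beta=(a_k\kappa)(\beta/a_k)$, Lemma A.3(i) and dominated convergence give
$$\beta^{-j}\int_0^\infty g(s)K(s;\kappa\beta,\beta/a_k)ds\to\Delta a_k^{-j}m_j(a_k\kappa).$$
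By the mean value theorem, for each $\kappa>0$,
$$\beta^{-j}\{b_{f_j}(\kappa\beta)-b_{f_0}(\kappa\beta)\}\to\Delta\{H(\kappa)-\kappa^j\}.$$
Fatou's lemma and (A.3) now show that
$$\liminf\beta^{-2j}\max_{i\in\{0,j\}}\int_0^Mb_{f_i}^2(\kappa\beta)d\kappa>0 .$$

*Step 4: the boundary term in part (ii).* Write $f(s)=\sum_{i=0}^jf^{(i)}(0)s^i/i!+s^j\omega(s)$, where $\omega$ is bounded and $\omega(0+)=0$. Let $\varepsilon_n(\kappa)$ denote any functions that are uniformly bounded on $(0,M]$ and tend to zero a.e. By equivariance, the $k$th entry of $\boldsymbol F_f(\kappa\beta)$ is
$$f(0)+\sum_{i=1}^j\beta^i\frac{f^{(i)}(0)}{i!}a_k^{-i}m_i(a_k\kappa)+\beta^j\varepsilon_n(\kappa).$$
Expand $\Phi_n$ to order $j$ around $f(0)\boldsymbol1$; by B5, the remainder is $O(\beta^{j+1})$. In this expansion, a product of moments of orders $i_1,\dots,i_\ell$ carries the factor $\beta^{i_1+\dots+i_\ell}$. If $i_1+\dots+i_\ell\le j$, the product is a.e. a polynomial of degree at most $j$, unless it consists of $m_j$ alone. Consequently,
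$$\beta^{-j}b_f(\kappa\beta)=\pi_n(\kappa)+\frac{f^{(j)}(0)}{j!}H(\kappa)+\varepsilon_n(\kappa)\quad\text{a.e. on }(0,M],$$
where $\pi_n$ is a polynomial of degree at most $j$. As $f^{(j)}(0)\ne0$, (A.3) gives $\liminf\beta^{-2j}\int_0^Mb_f^2(\kappa\beta)d\kappa>0$.

*Step 5: conclusion.* Let $\mathcal R_n$ be the maximum MISE in part (i), or the MISE in part (ii). By (A.4), Steps 3 and 4, and Lemma A.4, there is $\delta>0$ such that, for large $n$,
$$\mathcal R_n\ge\delta\beta^{2j+1}-C/n\qquad\text{and}\qquad\mathcal R_n\ge\delta n^{-1}\beta^{-1/2}.$$
Average these inequalities, and use $j\le q$ and $\beta\to0$. For large $n$,
$$\mathcal R_n\ge\frac\delta4\big(\beta^{2q+1}+n^{-1}\beta^{-1/2}\big)\ge\frac\delta4\,n^{-(4q+2)/(4q+3)},$$
where the last step follows by comparing $\beta$ with $n^{-2/(4q+3)}$. □

## Appendix A.3. Attainment

**Proof of Theorem 2** Let $J=q-1$ in part (i), and $J=p$ in part (ii).

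*The kernel.* Apply Lemma A.1(i) with $L=4p+2$. Decrease $u_0$, if necessary, so that the identities in P[$J$] hold on $(0,u_0]$. By (1) and continuity, if $c$ is large, then $u(\rho)$ exists for all $\rho\ge c$, lies in $(0,u_0]$, and is monotone in $\rho$. Moreover, $t(u(\rho))=1/\rho$, and $\rho u(\rho)$ is bounded away from $0$ and $\infty$ and tends to $1$.

Let $S$ have the density $K(\cdot;x,\beta)$, so that
$$S-x=c\beta+\beta\rho\sqrt{u(\rho)}\,T_{u(\rho)}.$$
Lemma A.1(i) gives the first bound in B1, together with
$$E[|S-x|^\ell]\le C\{\beta(x+\beta)\}^{\ell/2},\qquad\ell\le4p+2.\tag{A.5}$$
In particular,
$$P[S<x/2]\le C(\beta/x)^{2p+1},\qquad x\ge1.\tag{A.6}$$
For fixed $x>0$ and smoothing parameter $\beta/a$, the same lemma shows that the density of $(S-x)/\sqrt\beta$ converges in $L^2$ to that of $N(0,x/a)$. Taking inner products gives B2. Equivariance and B4 are immediate from (6). Thus the parameterization is regular when $q<\infty$.

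*The moments.* With $\kappa=x/\beta$,
$$E[(S-x)^j]=\beta^j\sum_{i=0}^j\binom ji(-\kappa)^{j-i}\rho^iU_i(u(\rho)),\qquad j\le2p .$$
By Lemma A.1(ii), the sum is a polynomial in $\kappa$ plus a remainder $R_j(\kappa)$ with $|R_j(\kappa)|\le C/(1+\kappa)$. By (A.5), the polynomial has degree at most $j/2$. Hence
$$E[(S-x)^j]=\sum_{\ell=\lceil j/2\rceil}^j\zeta_{j,\ell}\,x^{j-\ell}\beta^\ell+\beta^jR_j(x/\beta)\tag{A.7}$$
for some constants $\zeta_{j,\ell}$. Property P[$J$] gives $R_j=0$ for $j\le J$.

In part (i), it follows that $R_q$ is also the remainder of the $q$th raw moment, as in the statement. By Lemma A.3(ii), it is not a.e. zero. Lemma A.2 then gives $0<D<\infty$.

*The bias.* Expand $f(S)$ around $x$ up to degree $2p-1$. For $x\le1$, the expected remainder is $O(\beta^p)$ by (A.5). For $x>1$, we separate the events $S\ge x/2$ and $S<x/2$. By (A.5) and (A.6), the expected absolute remainder is at most
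$$C(1+x)^{-p-1}(\beta x)^p+Cx^{2p}(\beta/x)^{2p+1}\le C\beta^p/(1+x).$$

Now insert (A.7) and form the combination (5). The monomials with $1\le\ell<p$ cancel. Those with $\ell\ge p$ have $j-\ell\le p-1$, and contribute $O(\beta^p/(1+x))$. Thus, uniformly in $x$,
$$E[\widehat f_{\beta,ADD}(x)]-f(x)=\sum_{j=J+1}^{2p-1}\beta^j\frac{f^{(j)}(x)}{j!}\sum_{k=1}^p\frac{c_k(\boldsymbol a)}{a_k^j}R_j\Big(\frac{a_kx}\beta\Big)+O\Big(\frac{\beta^p}{1+x}\Big).$$
The substitution $x=\kappa\beta$ shows that the $j$th term has squared $L^2$ norm $O(\beta^{2j+1})$.

In part (ii), the integrated squared bias is therefore $O(\beta^{2p})$. In part (i), dominated convergence shows that the term $j=q$ has squared norm
$$\beta^{2q+1}\big[D\{f^{(q)}(0)/q!\}^2+o(1)\big].$$
Since $p\ge q+1$, the other terms have squared norm $O(\beta^{2q+2})$.

*The variance.* The bound on the kernel and (A.6) give
$$n\beta^{1/2}V[\widehat f_\beta(x)]\le Cx^{-1/2}E[f(S)]\le Cx^{-1/2}(1+x)^{-p-1},$$
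which is integrable. This finishes part (ii). In part (i), (A.2) and dominated convergence yield
$$n\beta^{1/2}\int_0^\infty V[\widehat f_{\beta,ADD}(x)]dx\to\lambda_{p,\boldsymbol a}\int_0^\infty V(x;f)dx.\qquad\square$$

## Appendix A.4. Classification

**Lemma A.5** *Suppose that* P[3] *holds, and that $U_2$ and $U_3$ continue meromorphically, in some coordinate for the shape, to the complex plane or the Riemann sphere. Wherever both are finite, $(U_2,U_3)=(P_2(t),P_3(t))$ for some $t\in\mathbb C$. Moreover, $U_2$ and $U_3$ have the same poles, and at each pole their orders are in the ratio $\deg P_2:\deg P_3$.*

**Proof** The resultant of $P_2(t)-U_2$ and $P_3(t)-U_3$ with respect to $t$ is a polynomial in $(U_2,U_3)$. It vanishes for small $u>0$, and hence identically. Since the leading coefficients in $t$ are nonzero constants, the first assertion follows. As a pole of either function is approached, the corresponding $t$ tends to infinity. Then both functions tend to infinity, and $|U_3|^{\deg P_2}/|U_2|^{\deg P_3}$ has a finite positive limit. □

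**Proof of Theorem 3(i)** Since $U_3=U_2^3$, P[3] holds with $t=U_2-1$. Since $U_4=U_2^6$, P[4] would force $P_4=P_2^6$, whose degree exceeds $4$. □

**Proof of Theorem 3(ii)** If $\gamma=1$, then $U_j=\prod_{i=1}^{j-1}(1+iu)$, and every P[$J$] holds with $t=u$.

Conversely, suppose that P[3] holds, and put $\eta=1/\gamma$. By (2),
$$U_2=\frac{\Gamma(\alpha+2\eta)\Gamma(\alpha)}{\Gamma^2(\alpha+\eta)},\qquad U_3=\frac{\Gamma(\alpha+3\eta)\Gamma^2(\alpha)}{\Gamma^3(\alpha+\eta)}$$
are meromorphic in $\alpha$, so Lemma A.5 applies.

If $\eta<0$, then $\alpha=-3\eta$ is a pole of $U_3$ but not of $U_2$, which is impossible. So $\eta>0$. At $\alpha=0$, the poles have orders $1$ and $2$. As $\deg P_3\le3$, it follows that $\deg P_2=1$ and $\deg P_3=2$.

Suppose that $\eta$ is not an integer. At $\alpha=-2\eta$, the orders of $(U_2,U_3)$ are $(1,0)$ if $2\eta\notin\mathbb N$, and $(2,2)$ if $2\eta\in\mathbb N$. Neither pair is in the ratio $1:2$. Hence $\eta\in\mathbb N$.

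With $G(\alpha)=\alpha(\alpha+1)\cdots(\alpha+\eta-1)$, we now have
$$U_2=\frac{G(\alpha+\eta)}{G(\alpha)},\qquad U_3=U_2\,\frac{G(\alpha+2\eta)}{G(\alpha)}.$$
By the degrees found above, $U_3$ is a quadratic polynomial in $U_2$. Both functions vanish at $\alpha=-\eta$, so the quadratic has no constant term. Then (1) forces $U_3=U_2(2U_2-1)$, that is,
$$G(\alpha+2\eta)-2G(\alpha+\eta)+G(\alpha)\equiv0 .$$
Thus $\eta=\deg G\le1$, and $\gamma=1$. □

The distinction between half-integer and other orders in Step 2 below goes back to Liouville (see Watson (1944, Chapter IV)); we give a direct argument. We use the recurrences
$$K_{\mu+1}(z)=K_{\mu-1}(z)+\frac{2\mu}zK_\mu(z),\qquad K_\mu'(z)=-K_{\mu\mp1}(z)\mp\frac\mu zK_\mu(z),\tag{A.8}$$
and Hankel's expansion, as $z\to\infty$,
$$\sqrt{\frac{2z}\pi}\,e^zK_\mu(z)\sim\sum_{k=0}^\infty\frac{\prod_{i=1}^k\{4\mu^2-(2i-1)^2\}}{k!\,(8z)^k}\tag{A.9}$$
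(Olver et al. (2010, Sections 10.29 and 10.40)). When $|\mu|=N+1/2$ for an integer $N\ge0$, (A.9) is an equality, and its right side is a polynomial $Q_N(1/z)$ of degree $N$. In particular,
$$Q_0=1,\qquad Q_1(u)=1+u,\qquad Q_2(u)=1+3u+3u^2.$$

**Proof of Theorem 3(iii)**

*Step 1: the three exceptional orders.* We use (3).

- For $\nu=-1/2$, $U_j=Q_{j-1}(u)$, so every P[$J$] holds with $t=u$.
- For $\nu=1/2$, $U_j=Q_j(u)/(1+u)^j$. This is a polynomial of degree at most $j$ in $t=u/(1+u)$, and $U_2=1+t+t^2$. So every P[$J$] holds.
- For $\nu=-3/2$, we have $U_2=1+u$, $U_3=(1+u)^3$, and $U_4=(1+u)^3Q_2(u)$. So P[3] holds with $t=u$. As $U_4$ is a quintic in $U_2$, P[4] would force $\deg P_4\ge5$, and therefore fails.

From now on we suppose that P[3] holds, and show that $\nu$ is one of these three values.

*Step 2: $\nu$ is a half-integer.* Put $z=1/u$, $r=K_\nu(z)/K_{\nu+1}(z)$, and $v=2ur$. From (3) and (A.8),
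$$U_2=r^2+(\nu+1)v,\qquad U_3=r^2+(\nu+2)vU_2 .$$
Solving these equations gives
$$v=\frac{U_3-U_2}{(\nu+2)U_2-\nu-1},\qquad r^2=U_2-(\nu+1)v,\qquad u^2=\frac{v^2}{4r^2}.\tag{A.10}$$
The denominators are nonzero at $(U_2,U_3)=(1,1)$. Hence $r^2$ and $u^2$ are rational functions of $t(u)$; write $u^2=\Psi(t(u))$.

Two rational functions of one variable are algebraically dependent. So $r$ is an algebraic function of $u$ for small $u>0$, and it has a convergent Puiseux expansion there. By (A.9), its asymptotic expansion contains only nonnegative integer powers of $u$. The two expansions coincide, so $r$ extends holomorphically to a neighbourhood of $z=\infty$.

Let $g(z)=z^{1/2}e^zK_{\nu+1}(z)$. By (A.8),
$$\frac{g'(z)}{g(z)}=1-r-\frac{\nu+1/2}z .$$
The right side is holomorphic at infinity, and it is $O(z^{-2})$ by (A.9). So $g$ is holomorphic at infinity, and the series (A.9) with $\mu=\nu+1$ converges for large $z$. By the ratio test, that series diverges for every $z$ unless it terminates. Hence $|\nu+1|=N+1/2$ for an integer $N\ge0$.

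*Step 3: $N\le1$.* Now $U_2$ and $U_3$ are rational in $u$, and Lemma A.5 applies on the Riemann sphere. By this lemma and (A.10), for all but finitely many $u\in\mathbb C$, there is $t\in\mathbb C$ with
$$U_2(u)=P_2(t)\qquad\text{and}\qquad u^2=\Psi(t).$$
As $u$ approaches a pole of $U_2$, this $t$ tends to infinity. Thus all the finite poles of $U_2$ have the same square, namely $\Psi(\infty)$.

The zeros of $Q_N$ are nonzero. They are simple, because $K_{\nu+1}$ solves a second-order linear differential equation that is regular for $z\ne0$. By the second formula in (A.8), neither $K_\nu$ nor $K_{\nu+2}$ vanishes at the corresponding points. So $U_2$ has a pole at each of the $N$ distinct zeros of $Q_N$.

At most two numbers have the same square, so $N\le2$. The zeros of $Q_2$ are distinct and sum to $-1$, so their squares differ. Therefore $N\le1$, that is, $\nu\in\{-5/2,-3/2,-1/2,1/2\}$.

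*Step 4: $\nu\ne-5/2$.* For this order,
$$U_2=\frac{Q_2(u)}{(1+u)^2},\qquad U_3=\frac{Q_2^2(u)}{(1+u)^3}.$$
The point $u=\infty$ is a pole of $U_3$ but not of $U_2$, contrary to Lemma A.5. □

**Proof of Corollary 4** The first assertion follows from Theorems 2(i) and 3. For the second, let $f_0(x)=e^{-x}$ and $f_i=f_0+\delta g_i$ for $i=1,\dots,q$. Here $g_i$ is smooth, equals $x^i$ near $0$, vanishes on $[1,\infty)$, and has integral zero. For small $\delta>0$, these densities belong to $\mathcal D$. By Theorems 1(i) and 3, the MISE cannot be $o(n^{-e})$ for all of them. □
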